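\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\rP}{\stackrel{P}{\longrightarrow}}
\newcommand{\eqD}{\stackrel{D}{=}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\pib}{\bm{\pi}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\Wh}{\widehat{\bm{W}}}
\newcommand{\bh}{\widehat{\bm{b}}}
\newcommand{\Sww}{\Sig_{\bm{w},\bm{w}}}
\newcommand{\Swm}{\Sig_{\bm{w},\bm{\mu}}}
\newcommand{\Smm}{\Sig_{\bm{\mu},\bm{\mu}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}~~}
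\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Multiclass Least-squares Classification in High Dimensions:\\ An Elementary View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test error of a linear multiclass classifier depends on its intercepts, on how its weight vectors align with the signal, and on how they align with each other. Thrampoulidis, Oymak and Soltanolkotabi used the convex Gaussian min-max theorem to find the high-dimensional limits of these quantities for least-squares, under a Gaussian mixture model and under a multinomial logit model. We give one short, self-contained proof of both theorems. In either model, all but finitely many coordinates of the features are independent Gaussian noise. Fitting these coordinates multiplies the square loss by a constant, so the other coefficients converge to their population values, while the noise coefficients have a Gram matrix proportional to the covariance of the population residual. Both constants are limits of ratios of chi-squared variables. The proof needs no comparison inequality, no message passing and no information on the spectrum of a random matrix.
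\end{abstract}

\section{Introduction}
Regressing one-hot labels on the features is among the simplest ways to train a classifier with several classes. Its accuracy is harder to describe than its definition. The predicted label is the winner among $k$ correlated scores, so one needs the inner products between all the trained weight vectors. When the dimension $d$ is proportional to the sample size $n$, these inner products stay away from their population values.

Thrampoulidis, Oymak and Soltanolkotabi \cite{TOS} computed their limits with the convex Gaussian min-max theorem (CGMT) \cite{TOH}. They write the fit for one class as a saddle-point problem, pass to an auxiliary problem, reduce it to finitely many variables, prove uniform convergence and solve the limiting problem. They repeat the analysis for sums of two classes, and then for a second data model. The resulting formulas are explicit, which raises some questions: \emph{Where does their dependence on $d/n$ come from? Why do two different data models give such similar answers? How much probability does it take to prove them?}

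\head{Contributions.}We answer these questions with a direct argument.

\noindent$\bullet$~We prove the main result of \cite{TOS}, the limits of the least-squares classifier for the Gaussian Mixture Model (Theorem 3.2 there), together with its counterpart for the Multinomial Logit Model (Theorem 4.2 there). We add no hypotheses: the number of classes, the priors and the means are arbitrary, and $d/n$ may tend to any $\gamma\in(0,1)$. The whole proof is in Section \ref{sec:proof}. Its probabilistic tools are the rotation invariance of the Gaussian law, the law of large numbers and one integration by parts.

\noindent$\bullet$~We show that the two theorems are one formula (Proposition \ref{prop:main}), in which the data model enters only through the mean and covariance of a vector of fixed dimension.

\noindent$\bullet$~In Appendix \ref{sec:WLS}, which the main proof does not use, we extend the argument to the weighted classifiers in the appendix of \cite{TOS}. This also corrects one term in a formula given there.

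\head{Related Work.}Later work on multiclass asymptotics has developed more general tools. Loureiro et al.\ \cite{Lou} treat convex losses and penalties on Gaussian mixtures through matrix-valued approximate message passing, and recover the mixture results of \cite{TOS} as a special case. Cornacchia et al.\ \cite{Cor} use a similar method for a multiclass teacher-student model. Ghane, Malik and Hassibi \cite{GMH} prove a CGMT for matrix variables and apply it to $\ell_1$-regularized multiclass least-squares. These methods reach many estimators that ours does not, but they rest on state evolution or on a comparison theorem. For two classes, square-loss classifiers and discriminant analysis have also been studied by random matrix theory \cite{LC,Niy}. The analysis in \cite{Niy} uses the independence of the class sample means and the sample covariance, which requires Gaussian classes and is unavailable in the logit model.

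The ingredients of our proof are classical. Eliminating one block of regressors is the device of Frisch and Waugh \cite{FW} and Lovell \cite{Lov}. The closest antecedents of our Lemma \ref{lem:noise} are the following. Davies and D\"umbgen \cite[Thm.~1]{DD} give the exact law of the factor by which Gaussian noise regressors reduce the residual of a fixed response, and the first half of the lemma is an asymptotic form of this. The second half is the textbook derivation of the law of Hotelling's $T^2$ statistic \cite{Hot}, \cite[Sec.~5.2]{And}, which also underlies the exact analysis of prediction error for jointly Gaussian data \cite{BF,Leeb}. Treating a nonlinear response to Gaussian features as a linear one plus an uncorrelated residual goes back at least to Brillinger \cite{Bri}. Finally, \cite{TOS} already splits the features along the span of the means and obtains cross-correlations by polarization. Our contribution is to observe that these facts suffice once the noise coordinates are eliminated first. We are not aware of an earlier proof of the two theorems along these lines.

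\head{Notation.}Vectors and matrices are bold, $[k]=\{1,\ldots,k\}$, and $\bm e_\ell$ is a standard basis vector. The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\bm Z^\dagger$ for the pseudoinverse. Equality in law is written $\eqD$, and entrywise convergence in probability $\rP$. A term $O_P(1)$ is bounded in probability, and a term $o_P(1)$ tends to zero in probability. The softmax map $\bm s:\R^k\to\R^k$ has entries $s_\ell(\bm h)=e^{h_\ell}/\sum_j e^{h_j}$.

\section{Problem formulation}
We keep the setting of \cite{TOS}. The training set consists of $n$ independent copies $(\bm x_i,Y_i)$ of a pair $(\bm x,Y)\in\R^d\times[k]$. Write $\bm y=\bm e_Y$ for the one-hot label, and set
\[
\pib:=\E[\bm y],\qquad \bm P:=\Cov(\bm y)=\diag(\pib)-\pib\pib^T .
\]

\subsection{Data Models}
Both models are parameterized by a matrix of means $\bm M=[\bm\mu_1\ \cdots\ \bm\mu_k]\in\R^{d\times k}$ of rank $r\le k$. We fix a thin singular value decomposition
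\begin{equation}\label{eq:svd}
\bm M=\bm U\Sig\bm V^T,\qquad \Smm:=\bm M^T\bm M=\bm V\Sig^2\bm V^T,
\end{equation}
where $\bm U\in\R^{d\times r}$ and $\bm V\in\R^{k\times r}$ have orthonormal columns and $\Sig\succ\bm 0$ is diagonal.

\head{Gaussian Mixture Model (GMM).}The label has a prescribed distribution $\pib$. Given $Y$, the feature vector is $\bm x\sim\Nn(\bm\mu_Y,\sigma^2\bm I_d)$, where $\sigma>0$.

\head{Multinomial Logit Model (MLM).}The feature vector is $\bm x\sim\Nn(\bm 0,\bm I_d)$. Given $\bm x$, the label has distribution $\bm s(\bm M^T\bm x)$. In this model we put $\sigma:=1$.

\subsection{Classification algorithm and test error}
The least-squares (LS) classifier predicts the index of the largest entry of $\Wh\bm x+\bh$, where
\begin{equation}\label{eq:LS}
(\Wh,\bh)\in\arg\min_{\bm W\in\R^{k\times d},\ \bm b\in\R^k}\ \sum_{i=1}^n\|\bm y_i-\bm W\bm x_i-\bm b\|^2 .
\end{equation}
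The quantities of interest are $\bh$ and the correlation matrices
\[
\Swm:=\Wh\bm M,\qquad \Sww:=\Wh\Wh^T .
\]
They determine the class-wise and total test errors. Indeed, for a fresh GMM sample from class $\ell$, the scores have law $\Nn(\Swm\bm e_\ell+\bh,\sigma^2\Sww)$. For a fresh MLM sample, $(\Wh\bm x,\bm M^T\bm x)$ is a centered Gaussian vector with covariance blocks $\Sww$, $\Swm$ and $\Smm$.

\subsection{High-dimensional regime}
\begin{assumption}\label{ass:HD}
The sizes $n,d$ tend to infinity with $d/n\to\gamma\in(0,1)$, while $k$, $\sigma$, $\pib$ and $\Smm$ stay fixed.
\end{assumption}
Accordingly, we take $\bm V$ and $\Sig$ in \eqref{eq:svd} to be the same for all $n$.

\section{Results for Gaussian Mixture Model}
\begin{theorem}[{\cite[Thm.~3.2]{TOS}}]\label{thm:GMM}
Let the data follow the GMM, let Assumption \ref{ass:HD} hold, and put $\Del:=\sigma^2\bm I_r+\Sig\bm V^T\bm P\bm V\Sig$. Then the LS classifier satisfies
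\begin{subequations}\label{eq:GMM}
\begin{align}
\bh&\rP\pib-\bm P\bm V\Sig\Del^{-1}\Sig\bm V^T\pib,\qquad
\Swm\rP\bm P\bm V\Sig\Del^{-1}\Sig\bm V^T,\\
\Sww&\rP\frac{\gamma}{(1-\gamma)\sigma^2}\bm P+\bm P\bm V\Sig\Del^{-1}\Big(\Del^{-1}-\frac{\gamma}{(1-\gamma)\sigma^2}\bm I_r\Big)\Sig\bm V^T\bm P .
\end{align}
\end{subequations}
\end{theorem}
The first two limits do not involve $\gamma$. We will see that they come from the population regression of $\bm y$ on $\bm x$, and that the terms involving $\gamma$ are a multiple of its residual covariance.

\section{Results for Multinomial Logit Model}
Let $\bm g\sim\Nn(\bm 0,\bm I_r)$. In the MLM the class priors are $\pib=\E[\bm s(\bm V\Sig\bm g)]$, and we also define $\bm\Pi:=\E[\bm s(\bm V\Sig\bm g)\,\bm s(\bm V\Sig\bm g)^T]$.

\begin{theorem}[{\cite[Thm.~4.2]{TOS}}]\label{thm:MLM}
Let the data follow the MLM and let Assumption \ref{ass:HD} hold. Then the LS classifier satisfies
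\begin{subequations}\label{eq:MLM}
\begin{align}
\bh&\rP\pib,\qquad \Swm\rP(\diag(\pib)-\bm\Pi)\,\Smm,\\
\Sww&\rP\frac{\gamma}{1-\gamma}\bm P+\frac{1-2\gamma}{1-\gamma}(\diag(\pib)-\bm\Pi)\,\Smm\,(\diag(\pib)-\bm\Pi).
\end{align}
\end{subequations}
\end{theorem}

\section{Proof for least-squares}\label{sec:proof}
We prove both theorems together, in four steps.

\head{Step I: Separating signal from noise.}Let $p:=d-r$, complete $\bm U$ to an orthogonal matrix $[\bm U\ \bm U_\perp]$, and put
\[
\bm u:=\bm U^T\bm x\in\R^r,\qquad \bm z:=\sigma^{-1}\bm U_\perp^T\bm x\in\R^p .
\]
In the GMM, given $\bm y$, the vectors $\bm u\sim\Nn(\Sig\bm V^T\bm y,\sigma^2\bm I_r)$ and $\bm z\sim\Nn(\bm 0,\bm I_p)$ are independent. In the MLM, $\bm u$ and $\bm z$ are independent standard Gaussian vectors, and the label is drawn from $\bm s(\bm V\Sig\bm u)$. So in both models \emph{$\bm z$ is standard Gaussian and independent of $(\bm u,\bm y)$, whose law does not depend on $n$.}

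Let $\bm C:=\Cov(\bm u)\succ\bm 0$ and $\bm K:=\Cov(\bm y,\bm u)\in\R^{k\times r}$. The population regression of $\bm y$ on $\bm u$ is
\begin{equation}\label{eq:pop}
\bm y=\bm A\bm u+\bm c+\eps,\qquad \bm A:=\bm K\bm C^{-1},\qquad \bm c:=\pib-\bm A\,\E[\bm u].
\end{equation}
Its residual $\eps$ has mean zero, is uncorrelated with $\bm u$, and has covariance $\bm R:=\bm P-\bm K\bm C^{-1}\bm K^T$. Steps II and III prove the following.

\begin{proposition}\label{prop:main}
In both models, under Assumption \ref{ass:HD},
\begin{equation}\label{eq:main}
\bh\rP\bm c,\qquad \Swm\rP\bm A\Sig\bm V^T,\qquad \Sww\rP\bm A\bm A^T+\frac{\gamma}{(1-\gamma)\sigma^2}\bm R .
\end{equation}
\end{proposition}

\head{Step II: Regressing on pure noise.}Let $\bm Z\in\R^{n\times p}$ have rows $\bm z_i^T$. Its entries are independent standard Gaussians, and $p/n\to\gamma$. For large $n$ it has rank $p$ almost surely, so $\bm T:=\bm I_n-\bm Z\bm Z^\dagger$ is an orthogonal projection of rank $n-p$. Regressing a vector $\bm a$ on $\bm Z$ gives the residual $\bm T\bm a$ and the coefficients $\bm Z^\dagger\bm a$. In the limit, both maps simply rescale inner products.

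\begin{lemma}\label{lem:noise}
Let $(\bm a,\bm a')$ be a pair of random vectors in $\R^n$, independent of $\bm Z$, with norms $O_P(\sqrt n)$. Then
\[
\frac{\bm a^T\bm T\bm a'}{n}=(1-\gamma)\,\frac{\bm a^T\bm a'}{n}+o_P(1),\qquad
\langle\bm Z^\dagger\bm a,\bm Z^\dagger\bm a'\rangle=\frac{\gamma}{1-\gamma}\,\frac{\bm a^T\bm a'}{n}+o_P(1).
\]
\end{lemma}
\begin{proof}
By polarization we may assume $\bm a'=\bm a$. Condition on $\bm a$ and choose an orthogonal matrix $\bm O$ with $\bm O\bm a=\|\bm a\|\bm e_1$. Replacing $(\bm Z,\bm a)$ by $(\bm O\bm Z,\bm O\bm a)$ changes neither $\bm a^T\bm T\bm a$ nor $\bm Z^\dagger\bm a$, and $\bm O\bm Z\eqD\bm Z$. Hence, given $\bm a$,
\begin{equation}\label{eq:rot}
\Big(\frac{\bm a^T\bm T\bm a}{n},\ \|\bm Z^\dagger\bm a\|^2\Big)\eqD\frac{\|\bm a\|^2}{n}\,\bm\xi_n,\qquad\text{where }\ \bm\xi_n:=\big(T_{11},\ n\|\bm Z^\dagger\bm e_1\|^2\big).
\end{equation}
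It remains to show that $\bm\xi_n\rP(1-\gamma,\frac{\gamma}{1-\gamma})$. Since $\bm\xi_n$ does not involve $\bm a$, we may find its limit by taking $\bm a=\bm g\sim\Nn(\bm 0,\bm I_n)$ in \eqref{eq:rot}, for which $\|\bm g\|^2/n\rP1$.

First, $\bm g^T\bm T\bm g\sim\chi^2_{n-p}$, so $\bm g^T\bm T\bm g/n\rP1-\gamma$. Second, given $\bm Z$ we have $\bm Z^\dagger\bm g\sim\Nn(\bm 0,\bm S^{-1})$, where $\bm S:=\bm Z^T\bm Z$. So for an independent $\bm h\sim\Nn(\bm 0,\bm I_p)$,
\[
\|\bm Z^\dagger\bm g\|^2\ \eqD\ \bm h^T\bm S^{-1}\bm h\ \eqD\ \|\bm h\|^2\,(\bm S^{-1})_{11}\ \eqD\ \frac{\chi^2_p}{\chi^2_{n-p+1}}\ \rP\ \frac{\gamma}{1-\gamma}.
\]
The second equality rotates $\bm h$ onto the first axis, using that the law of $\bm Z$ is also invariant under orthogonal maps on the right. For the third, the Schur complement formula shows that $1/(\bm S^{-1})_{11}$ is the squared distance from the first column of $\bm Z$ to the span of the other $p-1$ columns, and this has law $\chi^2_{n-p+1}$.
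\end{proof}

\head{Step III: Eliminating the noise coefficients.}Put $\bm f:=(\bm u^T,1)^T$, and let $\bm F\in\R^{n\times(r+1)}$ and $\bm E\in\R^{n\times k}$ have rows $\bm f_i^T$ and $\eps_i^T$. The pair $(\bm F,\bm E)$ is independent of $\bm Z$. By the law of large numbers,
\begin{equation}\label{eq:lln}
\tfrac1n\bm F^T\bm F\rP\E[\bm f\bm f^T]\succ\bm 0,\qquad \tfrac1n\bm F^T\bm E\rP\bm 0,\qquad \tfrac1n\bm E^T\bm E\rP\bm R .
\end{equation}
Make the invertible change of variables $\bm\Theta:=[\,\bm W\bm U-\bm A,\ \ \bm b-\bm c\,]^T$ and $\bm B:=\sigma(\bm W\bm U_\perp)^T$. Since $\bm x=\bm U\bm u+\sigma\bm U_\perp\bm z$, equation \eqref{eq:pop} turns the loss in \eqref{eq:LS} into
\[
\|\bm E-\bm F\bm\Theta-\bm Z\bm B\|_F^2 .
\]
For fixed $\bm\Theta$ the minimizer is $\bm B=\bm Z^\dagger(\bm E-\bm F\bm\Theta)$, and the remaining loss is $\|\bm T(\bm E-\bm F\bm\Theta)\|_F^2$.

Apply Lemma \ref{lem:noise} to the finitely many pairs of columns of $[\bm F\ \bm E]$. By its first part and \eqref{eq:lln}, we have $\frac1n\bm F^T\bm T\bm F\rP(1-\gamma)\E[\bm f\bm f^T]$ and $\frac1n\bm F^T\bm T\bm E\rP\bm 0$. So with probability tending to one the minimizer is unique, and
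\[
\widehat{\bm\Theta}=(\bm F^T\bm T\bm F)^{-1}\bm F^T\bm T\bm E\rP\bm 0 .
\]
That is, $\Wh\bm U\rP\bm A$ and $\bh\rP\bm c$. By the second part of the lemma, $\|\bm Z^\dagger\bm F\|_F$ and $\|\bm Z^\dagger\bm E\|_F$ are $O_P(1)$, and $\widehat{\bm B}=\bm Z^\dagger\bm E-\bm Z^\dagger\bm F\widehat{\bm\Theta}$ satisfies
\[
\widehat{\bm B}^T\widehat{\bm B}=(\bm Z^\dagger\bm E)^T(\bm Z^\dagger\bm E)+o_P(1)\rP\frac{\gamma}{1-\gamma}\bm R .
\]
Finally, $\Swm=(\Wh\bm U)\Sig\bm V^T$ and $\Sww=(\Wh\bm U)(\Wh\bm U)^T+\sigma^{-2}\widehat{\bm B}^T\widehat{\bm B}$. This proves Proposition \ref{prop:main}.\qed

\head{Step IV: Computing the moments.}In the GMM, $\bm u$ is $\Sig\bm V^T\bm y$ plus independent $\Nn(\bm 0,\sigma^2\bm I_r)$ noise. Thus $\E[\bm u]=\Sig\bm V^T\pib$, $\bm C=\Del$ and $\bm K=\bm P\bm V\Sig$, so that
\[
\bm A=\bm P\bm V\Sig\Del^{-1},\qquad \bm c=\pib-\bm A\Sig\bm V^T\pib,\qquad \bm R=\bm P-\bm P\bm V\Sig\Del^{-1}\Sig\bm V^T\bm P .
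\]
With these values \eqref{eq:main} is \eqref{eq:GMM}, which proves Theorem \ref{thm:GMM}.

In the MLM, $\E[\bm u]=\bm 0$ and $\bm C=\bm I_r$, so $\bm A=\bm K$, $\bm c=\pib$ and $\bm R=\bm P-\bm K\bm K^T$. The softmax has the bounded Jacobian $\diag(\bm s)-\bm s\bm s^T$. Integration by parts against the Gaussian density therefore gives
\[
\bm K=\E[\bm s(\bm V\Sig\bm u)\,\bm u^T]=(\diag(\pib)-\bm\Pi)\bm V\Sig .
\]
Since $\bm V\Sig^2\bm V^T=\Smm$ and $1-\frac{\gamma}{1-\gamma}=\frac{1-2\gamma}{1-\gamma}$, \eqref{eq:main} is now \eqref{eq:MLM}. This proves Theorem \ref{thm:MLM}.\qed

\begin{remark}
Steps II and III apply to any fixed law of $(\bm u,\bm y)$ with finite second moments and $\bm C\succ\bm 0$, provided $\bm z$ is an independent standard Gaussian vector. In the two models they also allow $\Smm$ to vary with $n$ while staying bounded, in which case the two sides of each limit differ by $o_P(1)$. Indeed, $(\E[\bm f\bm f^T])^{-1}$ and the fourth moments of $\bm f$ and $\eps$ then stay bounded, so Chebyshev's inequality supplies \eqref{eq:lln}.
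\end{remark}

\section{Future Directions}
The proof uses the square loss to eliminate the noise coefficients by a linear map. For the cross-entropy loss this elimination is nonlinear, and we do not know an argument of comparable length. The proof also uses that $k$ is fixed, when it applies Lemma \ref{lem:noise} one pair of columns at a time. An operator-norm version of the lemma would be a natural route to the regime of growing $k$, which is explored numerically in \cite{TOS}.

\appendix
\section{Additional Results on Weighted Least-squares}\label{sec:WLS}
The weighted least-squares (WLS) classifier multiplies the $i$-th term of \eqref{eq:LS} by $\omega_{Y_i}^2$, for fixed weights $\omega_1,\ldots,\omega_k>0$. Let $\eta$ be the unique positive solution of $\sum_\ell\pi_\ell\,\omega_\ell^2/(\omega_\ell^2+\eta)=\gamma$, and put
\[
\nu_\ell:=\frac1\gamma\cdot\frac{\omega_\ell^2}{\omega_\ell^2+\eta},\qquad \kappa:=\Big(\frac1\gamma-\E[\nu_Y^2]\Big)^{-1}.
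\]
Then $\E[\nu_Y]=1$, and $\kappa>0$ because $\nu_\ell<1/\gamma$. In this appendix $(\bm A,\bm c)$ denotes the minimizer of $\E[\nu_Y\|\bm y-\bm A\bm u-\bm c\|^2]$. Its residual $\eps:=\bm y-\bm A\bm u-\bm c$ satisfies $\E[\nu_Y\bm f\eps^T]=\bm 0$.

\begin{theorem}\label{thm:WLS}
In both models, under Assumption \ref{ass:HD}, the WLS classifier satisfies
\[
\bh\rP\bm c,\qquad \Swm\rP\bm A\Sig\bm V^T,\qquad \Sww\rP\bm A\bm A^T+\frac{\kappa}{\sigma^2}\,\E[\nu_Y^2\,\eps\eps^T].
\]
\end{theorem}
We first specialize the theorem to the two models and then prove it.

\subsection{WLS for GMM}
Reweighting the GMM by the density $\nu_Y$ gives the GMM with priors $\widetilde\pi_\ell=\pi_\ell\nu_\ell$. Hence $\bm A$, $\bm c$ and $\E[\nu_Y\eps\eps^T]$ are the $\bm A$, $\bm c$ and $\bm R$ of Step IV with $\widetilde{\pib}$ in place of $\pib$. Put $\nu'_\ell:=-\omega_\ell^2/(\gamma(\omega_\ell^2+\eta)^2)$ and $\zeta:=\kappa/\gamma$. The identity $\gamma\nu_\ell^2=\nu_\ell+\eta\nu'_\ell$ gives $\zeta=-1/(\eta\,\E[\nu'_Y])$ and
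\[
\kappa\,\E[\nu_Y^2\eps\eps^T]=\zeta\,\E[\nu_Y\eps\eps^T]+\eta\zeta\,\bm Q,\qquad \bm Q:=\E[\nu'_Y\eps\eps^T].
\]
Expanding $\eps$ gives the matrix $\bm Q$ as first defined in \cite[App.~I.2]{TOS}, so we recover \cite[Thm.~B.1]{TOS}.

\subsection{WLS for MLM}
Let $\bm N:=\diag(\bm\nu)$ and $\bm K=\E[\bm y\bm u^T]=(\diag(\pib)-\bm\Pi)\bm V\Sig$. After reweighting by $\nu_Y$, the expectations of $\bm y$, $\bm u$ and $\bm y\bm u^T$ become $\bm N\pib$, $\bm K^T\bm\nu$ and $\bm N\bm K$. Therefore
\[
\bm A=\bm N(\bm I_k-\pib\bm\nu^T)\bm K\big(\E[\nu_Y\bm u\bm u^T]-\bm K^T\bm\nu\bm\nu^T\bm K\big)^{-1},\qquad \bm c=\bm N\pib-\bm A\bm K^T\bm\nu,
\]
which gives the limits of $\bh$ and $\Swm$ in \cite[Thm.~B.2]{TOS}. Next, let $\bm\Lambda:=[\bm A\ \bm c]$ and $\bm G:=\E[\nu_Y\bm y\bm f^T]\bm\Lambda^T=\bm\Lambda\,\E[\nu_Y\bm f\bm f^T]\bm\Lambda^T$. Since $\nu_Y\bm y=\bm N\bm y$,
\begin{equation}\label{eq:WMLM}
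\E[\nu_Y^2\eps\eps^T]=\bm N^2\diag(\pib)-(\bm N\bm G+\bm G\bm N)+\bm\Lambda\,\E[\nu_Y^2\bm f\bm f^T]\bm\Lambda^T .
\end{equation}
The formula for $\Sww$ at the end of \cite[App.~J.2]{TOS} has $2\bm N\bm G\bm N$ in place of $\bm N\bm G+\bm G\bm N$ and is otherwise the same as ours. This appears to be an algebraic slip, since the diagonal entries derived in \cite[App.~J.1]{TOS} agree with \eqref{eq:WMLM}.

\subsection{Proof of Theorem \ref{thm:WLS}}
Let $\tau_i:=\omega_{Y_i}^2$ and $\bm\Omega:=\diag(\tau_1,\ldots,\tau_n)$, and now set
\[
\bm S:=\bm Z^T\bm\Omega\bm Z,\qquad \bm J:=\bm S^{-1}\bm Z^T\bm\Omega,\qquad \bm T:=\bm\Omega-\bm\Omega\bm Z\bm J .
\]
In the variables of Step III, the minimizer for fixed $\bm\Theta$ is $\bm B=\bm J(\bm E-\bm F\bm\Theta)$, and the remaining loss is $\tr[(\bm E-\bm F\bm\Theta)^T\bm T(\bm E-\bm F\bm\Theta)]$. Also $\E[\nu_Y\bm f\bm f^T]\succ\bm 0$ and $\E[\nu_Y\bm f\eps^T]=\bm 0$. So Step III proves the theorem once $\bm Z^\dagger$ is replaced by $\bm J$ and Lemma \ref{lem:noise} by the following.

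\begin{lemma}
Let $(a_i,a'_i,Y_i)$, $i\in[n]$, be i.i.d.\ copies of a fixed square-integrable triple $(a,a',Y)$, independent of $\bm Z$. Then
\[
\tfrac1n\,\bm a^T\bm T\bm a'\rP\gamma\eta\,\E[\nu_Y\,aa'],\qquad \langle\bm J\bm a,\bm J\bm a'\rangle\rP\kappa\,\E[\nu_Y^2\,aa'].
\]
\end{lemma}
\begin{proof}
The weights break rotation invariance, so we use the standard leave-one-out method (see, e.g., \cite{SB}). We also use one published result \cite{Sil}: if $\bm Z$ is an $n\times p$ standard Gaussian matrix and $p/n\to\gamma\in(0,1)$, then $\lambda_{\min}(\bm Z^T\bm Z/n)\rP(1-\sqrt\gamma)^2$.

By polarization assume $\bm a'=\bm a$. Put $\bm H:=n\bm J^T\bm J$ and $\bm S_1:=\bm S-\tau_1\bm z_1\bm z_1^T\preceq\bm S$. Note that $\bm 0\preceq\bm T\preceq\bm\Omega$ and $\bm J\bm J^T\preceq\|\bm\Omega\|\bm S^{-1}$. Applying the quoted result to the last $n-1$ rows of $\bm Z$, we find a constant $L$ such that, with probability tending to one,
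\begin{equation}\label{eq:bdd}
n\|\bm S_1^{-1}\|,\ \ n\|\bm S^{-1}\|,\ \ \|\bm T\|,\ \ \|\bm H\|\ \le\ L .
\end{equation}

\emph{Off-diagonal terms.} Let $\bm D$ be $\bm T$ or $\bm H$. Multiplying the rows of $\bm Z$ by independent random signs $\rho_i$ preserves the joint law of the data and turns $D_{ij}$ into $\rho_i\rho_jD_{ij}$. Averaging over the signs alone,
\[
\E_\rho\Big(\frac1n\sum_{i\ne j}\rho_i\rho_jD_{ij}a_ia_j\Big)^2=\frac2{n^2}\sum_{i\neq j}D_{ij}^2a_i^2a_j^2\le2\|\bm D\|^2\,\frac{\|\bm a\|^2}{n}\,\frac{\max_ja_j^2}{n}\rP0,
\]
because $\E[a^2]<\infty$. Thus $\frac1n\bm a^T\bm D\bm a=\frac1n\sum_iD_{ii}a_i^2+o_P(1)$.

\emph{Diagonal terms.} The Sherman--Morrison formula gives
\[
T_{11}=\frac{\tau_1}{1+\tau_1\bm z_1^T\bm S_1^{-1}\bm z_1},\qquad H_{11}=T_{11}^2\cdot n\,\bm z_1^T\bm S_1^{-2}\bm z_1 .
\]
For $j=1,2$ let $m_j:=n^{j-1}\tr\bm S^{-j}$. Given $\bm S_1$, the form $\bm z_1^T\bm S_1^{-j}\bm z_1$ has mean $\tr\bm S_1^{-j}$ and variance $2\tr\bm S_1^{-2j}=O_P(n^{1-2j})$. By eigenvalue interlacing, $0\le\tr\bm S_1^{-j}-\tr\bm S^{-j}\le\|\bm S_1^{-1}\|^j$. Hence $n^{j-1}\bm z_1^T\bm S_1^{-j}\bm z_1=m_j+o_P(1)$. Put
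\[
t_i:=\frac{\tau_i}{1+\tau_im_1},\qquad \delta_i:=|T_{ii}-t_i|+|H_{ii}-m_2t_i^2| .
\]
We have shown that $\delta_1\rP0$. By \eqref{eq:bdd}, there is a constant $L'$ with $\max_i\delta_i\le L'$ with probability tending to one. The pairs $(\delta_i,a_i)$ are identically distributed, and $\E[\min(\delta_1,L')(1+a_1^2)]\to0$ by dominated convergence. Markov's inequality now gives
\begin{equation}\label{eq:avg}
\frac1n\sum_{i=1}^n\delta_i\,(1+a_i^2)\rP0 .
\end{equation}

\emph{The two constants.} By definition, $\tr(\bm\Omega^{-1}\bm T)=n-p$ and $\tr(\bm\Omega^{-1}\bm H)=nm_1$. The first identity, \eqref{eq:avg} and the convergence of the class frequencies give $\sum_\ell\pi_\ell/(1+\omega_\ell^2m_1)\rP1-\gamma$. The sum is strictly decreasing in $m_1$ and equals $1-\gamma$ at $1/\eta$. So $m_1\rP1/\eta$, and $\max_i|t_i-\gamma\eta\,\nu_{Y_i}|\rP0$. Since $t_i^2/\tau_i=t_i(1-m_1t_i)$, the second identity gives
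\[
m_1=\frac{m_2}{n}\sum_{i=1}^nt_i(1-m_1t_i)+o_P(1)=m_2\,\gamma\eta\,\big(1-\gamma\,\E[\nu_Y^2]\big)+o_P(1).
\]
Hence $m_2\rP\kappa/(\gamma\eta)^2$, and $\max_i|m_2t_i^2-\kappa\nu_{Y_i}^2|\rP0$. By \eqref{eq:avg} we may therefore replace $T_{ii}$ by $\gamma\eta\,\nu_{Y_i}$ and $H_{ii}$ by $\kappa\nu_{Y_i}^2$ in the diagonal sums. The law of large numbers completes the proof.
\end{proof}

\end{document}
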